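\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{Range criteria for boundedness of optimal controls\\ in free end-point Lagrange problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We study free end-point Lagrange problems with dynamics $\dot x=g(t,x)u$, where $g$ is $C^1$ and bounded together with its derivatives. We ask for which $g$ the optimal controls are bounded for all initial data and all autonomous coercive $C^1$ Lagrangians strongly convex in $u$. For a nowhere vanishing matrix $g(t)$ this holds if and only if its range is nonincreasing in time. For a matrix $g(t,x)$ of constant rank it holds if and only if the range does not depend on time, and then we give an explicit bound. We also settle the cases of analytic $g(t)$ and of analytic $g(t,x)$ with scalar control.
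\end{abstract}

\section{Introduction}

A minimizer in the calculus of variations can have an unbounded derivative even if the Lagrangian is smooth, coercive and strongly convex in the velocity \cite{BaM}. This does not happen when the Lagrangian is autonomous \cite{CV,AAB}. We study how far the latter fact extends to the Lagrange problem
\begin{eqnarray}
&& \int_{t_0}^1 L(t,x(t),u(t))dt \rightarrow\inf,\nonumber\\
&& \dot{x}(t)=g(t,x(t))u(t),\label{P}\\
&& x(t_0)=x_0, \nonumber
\end{eqnarray}
with $x\in R^n$, $u\in R^m$, and $0\leq t_0<1$.

Oliveira and Smirnov \cite{OS} gave explicit bounds for the optimal controls of (\ref{P}) when both $L$ and $g$ are autonomous, and when $g=g(t)$. They impose a growth condition on $\nabla_{(t,x)}L$. The earlier regularity theorems for time-dependent dynamics \cite{ST,T} also restrict the growth of $\nabla_xL$. For $g=g(x)$, Mariconda \cite{M} and Bettiol and Mariconda \cite{BM} need no such restriction, and they even allow constraints and discontinuous Lagrangians. For dynamics with a drift, autonomy alone is not enough, as the second-order example of Sarychev \cite{S} shows.

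The two cases of \cite{OS} suggest a question which does not seem to have been considered. How may $g$ depend on time, if the optimal controls are to be bounded for {\em all} autonomous coercive strongly convex Lagrangians and all initial data? We answer it for four classes of matrices. For a nowhere vanishing $C^1$ matrix $g(t)$, the range of $g(t)$ may lose directions, but must never acquire one. For instance, $\diag(1,1-t)$ has the required property and $\diag(1,t)$ does not. For $g(t,x)$ of constant rank, the range must not depend on $t$. The other two classes are analytic and allow $g$ to vanish.

The positive results follow from an estimate of the Hamiltonian, backward from the free end. In the negative results we use Mani\`a's idea \cite{Ma} of penalizing fast motion away from a given curve. Here the Lagrangian is not allowed to contain $t$, so the curve has to lie in the state space. The time at which a point of the curve can be passed quickly is then fixed by the tangent to the curve and by $g$. For general $C^1$ matrices $g(t)$ we also need an induction on value functions.

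We write $B_m$ for the closed unit ball of $R^m$ and ${\rm co}$ for the convex hull. The range, the transpose, the Moore--Penrose inverse and the operator norm of a matrix $g$ are $\im g$, $g^*$, $g^+$ and $|g|$. A {\em process} is an integrable control together with a corresponding trajectory. For controls, ``bounded'' means essentially bounded. ``Smooth'' means $C^\infty$.

\section{Main results}

Throughout the paper $L$ and $g$ are continuously differentiable, $t\in[0,1]$, and $g$ satisfies condition (C4) below. Conditions (C1), (C2) and (C4) are those of \cite{OS}. Their growth condition is replaced by (C3$'$), which holds with $\xi=\delta=0$ when $L$ is autonomous.

\vspace{3mm}

\noindent (C1) $L(t,x,u)\geq\theta(|u|)>0$, where $\theta(r)/r\rightarrow\infty$ as $r\rightarrow\infty$.

\vspace{2mm}

\noindent (C2) For some $\mu>0$ the function $L(t,x,u)-\frac{\mu}{2}|u|^2$ is convex in $u$.

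\vspace{2mm}

\noindent (C3$'$) $|L_t(t,x,u)|\leq\xi L(t,x,u)+\delta$ for some $\xi,\delta\geq 0$.

\vspace{2mm}

\noindent (C4) $|g(t,x)|\leq c_g$ and $|\nabla_{(t,x)}g(t,x)|\leq c_{\nabla g}$.

\vspace{3mm}

We call $g$ {\em regular} if every optimal control of (\ref{P}) is bounded, for all $(t_0,x_0)$ and all $L$ satisfying (C1), (C2), (C3$'$). We call $g$ {\em singular} if there are initial data $(t_0,x_0)$ and a smooth autonomous $L(x,u)$ satisfying (C1), (C2) such that optimal controls exist and all of them are unbounded. A problem has a {\em Lavrentiev gap} if the infimum over bounded controls is strictly greater than the minimum.

\subsection*{Explicit bound}

As in \cite{OS}, take $r_0>0$ such that $\theta(r)\geq r$ for $r\geq r_0$, and put
$$
c=r_0+\int_{t_0}^1L(t,x_0,0)dt,\qquad \Omega=[0,1]\times(x_0+c_gcB_n).
$$
Since $|u|\leq r_0+L$, comparison with the zero control shows that an optimal process $(\hat u,\hat x)$ satisfies
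\begin{equation}\label{apriori}
\int_{t_0}^1|\hat u|dt\leq c,\qquad \int_{t_0}^1L(t,\hat x,\hat u)dt\leq c,\qquad (t,\hat x(t))\in\Omega.
\end{equation}
Set $\Lambda(r)=\max\{L(t,x,u)\mid (t,x)\in\Omega,\ |u|\leq r\}$. Given $a\geq0$, consider the following condition at a point $(t,x)$:
\begin{equation}\label{R}
g_t(t,x)=g(t,x)(\kappa I+A)\quad\mbox{for some }\kappa\geq0\mbox{ and some matrix }A\mbox{ with }|A|\leq a.
\end{equation}

\begin{theorem}\label{th1}
Assume (C1), (C2), (C3$'$), and let (\ref{R}) hold at all $(t,x)\in\Omega$ with $t>t_0$. Then every optimal control satisfies, almost everywhere,
$$
|\hat u(t)|\leq\ell=\inf_{r>0}\sqrt{\frac{2}{\mu}\,e^{ac/r}\,(\Lambda(r)+\xi c+\delta)}.
$$
\end{theorem}

No derivative with respect to $x$ enters $\ell$. If $L$ and $g$ are autonomous, then $\ell=\sqrt{2\Lambda(0)/\mu}$, which is smaller than the corresponding bound in \cite{OS}. The theorem covers $g=b(x)Q(t,x)$ with $Q$ invertible and $C^1$. The substitution $v=Qu$ does not reduce this case to \cite{BM,M}, because it can destroy the growth condition on $L_t$ (take $L=e^{u^2}$ and $Q=1+t$).

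\subsection*{The case $g=g(t)$}

\begin{theorem}\label{th2}
Let $g=g(t)$ and $g(t)\neq0$ for all $t$. If
\begin{equation}\label{mono}
\im g(t)\subset\im g(s)\quad\mbox{whenever}\quad 0\leq s\leq t\leq1,
\end{equation}
then $g$ is regular. Otherwise $g$ is singular.
\end{theorem}

An analytic matrix $g(t)\not\equiv0$ on $[0,1]$ can be written as $g(t)=\lambda(t)G(t)$, where $\lambda$ is a scalar polynomial and $G$ is analytic and nowhere zero.

\begin{theorem}\label{th3}
Let $g=\lambda(t)G(t)$ be analytic, as above. If $\im G(t)$ is constant on $[0,1[$, then $g$ is regular. Otherwise $g$ is singular, and $L$ can be chosen so that there is a Lavrentiev gap.
\end{theorem}

Thus $\diag(t,t)$ is regular, and the assumption $g(t)\neq0$ in Theorem \ref{th2} is needed. The initial time of a singular problem is dictated by $g$. For $g=\diag(1,t)$ and $g=(1,t)^*$ the proof gives $t_0=0$ and $x_0=0$, which are the initial data of \cite{OS}.

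\subsection*{The case $g=g(t,x)$}

\begin{theorem}\label{th4}
Let $g(t,x)$ have constant rank. If $\im g(t,x)$ does not depend on $t$, then $g$ is regular, and Theorem \ref{th1} applies with $a=\max_\Omega|g^+g_t|$. Otherwise $g$ is singular, and $L$ can be chosen so that there is a Lavrentiev gap.
\end{theorem}

\begin{theorem}\label{th5}
Let $m=1$ and let $g(t,x)$ be analytic. If the vectors $g(t,x)$ and $g_t(t,x)$ are linearly dependent at every point, then $g$ is regular. Otherwise $g$ is singular, and $L$ can be chosen so that there is a Lavrentiev gap.
\end{theorem}

We do not classify matrices outside these four classes. In general the range alone does not decide the question. For example, the range of
\begin{equation}\label{ex}
g(t,x)=\diag\left(1,\ (t^2+\sin^4x_1)\sin x_1\right)
\end{equation}
does not depend on $t$, but we show at the end of the paper that this matrix is singular.

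\section{Background notes}

The next two propositions are classical (see, e.g., \cite{Ce}). The first one is the maximum principle for a problem with a free end-point. It applies because the restriction of an optimal process to $[\tau,1]$ is optimal.

\begin{proposition}\label{pmp}
Let $(\hat u,\hat x)$ be optimal, and let $\hat u$ be bounded on $[\tau,1]$, $\tau<1$. Let $p$ solve
$$
\dot p=\nabla_xL(t,\hat x,\hat u)-\nabla_x\langle p,g(t,\hat x)\hat u\rangle,\qquad p(1)=0.
$$
Then the maximum in
$$
H(t)=\max_u\left(\langle p(t),g(t,\hat x(t))u\rangle-L(t,\hat x(t),u)\right)
$$
is attained at $\hat u(t)$ for almost all $t\in[\tau,1]$. The function $H$ is absolutely continuous on $[\tau,1]$, and $\dot H=\langle p,g_t(t,\hat x)\hat u\rangle-L_t(t,\hat x,\hat u)$.
\end{proposition}

\begin{proposition}\label{comp}
Let $(u_i,x_i)$ be processes on a fixed interval, with bounded initial points and with $u_i$ bounded in $L_2$. Then a subsequence converges to a process $(u,x)$, weakly in $L_2$ for the controls and uniformly for the trajectories. Along this subsequence
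$$
\int F(x,u)dt\leq\liminf\int F(x_i,u_i)dt
$$
for every smooth $F$ which is bounded below and convex in $u$.
\end{proposition}

All the Lagrangians constructed below are convex in $u$ and satisfy $L\geq|u|^2-{\rm const}$. By Proposition \ref{comp}, their optimal controls exist.

We shall also use three elementary facts. First, a closed subset of a manifold is the zero set of a smooth nonnegative function. Second, a compact convex set $K\subset R^m$ is the zero set of a smooth convex function $\psi_K\geq0$. One can take
$$
\psi_K(u)=\int_{|q|=1}\psi\Big(\langle q,u\rangle-\max_{v\in K}\langle q,v\rangle\Big)dq,
$$
where $\psi\geq0$ is smooth, convex, and vanishes exactly on $]-\infty,0]$. Third, the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. In particular, at almost all times when a trajectory lies on the graph of a $C^1$ function, its velocity is tangent to this graph.

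Finally, an affine change of time taking $[t_0,1]$ to $[0,1]$ multiplies $g$ and the cost by a positive constant. Hence, once the initial time of a singular problem has been selected, we may assume that it is zero.

\section{Auxiliary propositions}

In the first two lemmas $L$ satisfies (C1), (C2), (C3$'$), the process $(\hat u,\hat x)$ is optimal, and
$$
t_*=\inf\{\tau\in[t_0,1]\mid \hat u\mbox{ is bounded on }[\tau,1]\}.
$$
We begin with a local form of the usual truncation argument (cf. \cite{BMN}).

\begin{lemma}\label{ext}
We have $t_*<1$. If $\hat u$ is bounded on $[t_*,1]$, then $t_*=t_0$.
\end{lemma}

{\em Proof}. Let $\tau\in]t_0,1]$ and $|\hat u|\leq r_1$ almost everywhere on $[\tau,1]$. For $\tau=1$ this assumption is void. It suffices to show that $\hat u$ is bounded on $[\tau-h,\tau]$ for some $h>0$.

Put $C_1=c_ge^{c_{\nabla g}c}$ and $D(r)=\max\{|\nabla_xL|\mid(t,x)\in\Omega,\ |u|\leq r\}$. Choose $r_2$, and then $h\in]0,\tau-t_0]$, such that
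$$
\theta(r)-\Lambda(0)\geq(C_1D(r_1)+2)r\quad\mbox{for }r>r_2,\qquad hC_1D(r_2)\leq1.
$$
Let $E=\{t\in[\tau-h,\tau]\mid|\hat u(t)|>r_2\}$ and $\varepsilon=\int_E|\hat u|dt$. Replace $\hat u$ by zero on $E$. The graph of the new trajectory lies in $\Omega$. By the Gronwall inequality, this trajectory differs from $\hat x$ by at most $C_1\varepsilon$. The cost on $E$ falls by at least $(C_1D(r_1)+2)\varepsilon$. It grows by at most $\varepsilon$ on $[\tau-h,\tau]\setminus E$, and by at most $C_1D(r_1)\varepsilon$ on $[\tau,1]$. Optimality gives $\varepsilon=0$. $\qed$

\vspace{3mm}

By Proposition \ref{pmp}, the functions $p$ and $H$ are defined on $]t_*,1]$.

\begin{lemma}\label{est}
Let $t^*\in]t_*,1]$, and let (\ref{R}) hold, with a fixed $a$, at the points $(t,\hat x(t))$, $t\in]t_*,t^*]$. Then $t_*=t_0$, the control $\hat u$ is bounded, and for every $r>0$
\begin{equation}\label{Z}
\frac{\mu}{2}|\hat u(t)|^2\leq e^{ac/r}\left(\max\{H(t^*),0\}+\Lambda(r)+\xi c+\delta\right)
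\end{equation}
almost everywhere on $[t_0,t^*]$.
\end{lemma}

{\em Proof}. Put $q=g^*(t,\hat x)p$ and $Z=\max\{H,0\}+\Lambda(r)$. Restricting the maximum in the definition of $H$ to $|u|\leq r$, we get $r|q|\leq Z$. Since $q=\nabla_uL(t,\hat x,\hat u)$, condition (C2) gives
$$
\frac{\mu}{2}|\hat u|^2\leq H+L(t,\hat x,0)\leq Z.
$$
Almost everywhere on the set $\{H\leq0\}$ we have $\dot Z=0$. Almost everywhere on $\{H>0\}\cap\,]t_*,t^*]$ we have $\langle q,\hat u\rangle=H+L>0$ and
$$
\dot Z=\kappa\langle q,\hat u\rangle+\langle q,A\hat u\rangle-L_t.
$$
In both cases
$$
\dot Z\geq-\frac{a}{r}|\hat u|Z-\xi L-\delta.
$$
The Gronwall inequality, applied backward from $t^*$, and (\ref{apriori}) yield (\ref{Z}) on $]t_*,t^*]$. Hence $\hat u$ is bounded on $[t_*,1]$, and $t_*=t_0$ by Lemma \ref{ext}. $\qed$

\vspace{3mm}

The following lemma produces all our Lavrentiev gaps.

\begin{lemma}\label{gap}
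Let $k\geq0$ be an integer, $\eta\in R^n$, $e\in R^m$, $|e|=1$. Put $u^\perp=u-\langle u,e\rangle e$. Let $\bar x$ be the trajectory with $\bar x(0)=0$ and control $\bar u(t)=t^{-1/3}e$. Assume that, for some $C>0$ and $\varepsilon\in]0,1[$,
\begin{enumerate}
\item[(a)] $|g^*(t,x)\eta|\leq Ct^k$ for all $t,x$;
\item[(b)] $\langle\eta,g(s,\bar x(s))e\rangle\geq s^k/C$ for $0<s\leq\varepsilon$;
\item[(c)] if $0<s\leq\varepsilon t$, $t\leq\varepsilon$, and $g(t,\bar x(s))u$ is a multiple of $g(s,\bar x(s))e$, then
$$
|\langle\eta,g(t,\bar x(s))u\rangle|\leq Ct^k|u^\perp|.
$$
\end{enumerate}
Then problem (\ref{P}) with $(t_0,x_0)=(0,0)$ has a Lavrentiev gap for some smooth $L(x,u)$ satisfying (C1) and (C2). In particular, $g$ is singular.
\end{lemma}

{\em Proof}. Write $y=\langle\eta,x\rangle$, $\bar y=\langle\eta,\bar x\rangle$, and $\beta(t)=t^{k+5/6}$. By (b), on $[0,\varepsilon]$ we have $\bar y(s)\geq s^{k+2/3}/(C(k+1))$. Moreover, away from the origin, the arc $\Gamma=\bar x([0,\varepsilon])$ is the graph of a $C^1$ function of $y$. Let $\omega\geq0$ be a smooth function with zero set $\Gamma$, and put
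$$
\Psi_j(x,u)=\omega(x)\psi_{jB_m}(u)+\psi_{jB_m}(u^\perp),\qquad j=1,2,\ldots
$$
Since $k+2/3<k+5/6<k+1$, there is a strictly decreasing sequence $t_j\rightarrow0$, $t_1\leq\varepsilon$, such that
$$
\bar y(t_1/2)>\beta(t_1),\qquad \bar y(\varepsilon t)>2\beta(t)\ \mbox{ on }]0,t_1],\qquad Cjt^k<\dot\beta(t)\ \mbox{ on }]0,t_j].
$$

Consider a process along which $\Psi_j=0$ almost everywhere. We claim that $\dot y\leq Cjt^k$ at almost all $t\leq t_1$ with $y(t)\leq2\beta(t)$. If $x(t)\notin\Gamma$, then $|u|\leq j$ and (a) applies. On the set where $x(t)=0$, the velocity vanishes almost everywhere. If $x(t)=\bar x(s)$ with $0<s\leq\varepsilon$, then $s<\varepsilon t$ and $|u^\perp|\leq j$. At almost all such times the velocity is tangent to $\Gamma$, and (c) applies. This proves the claim. It follows that on $]0,t_j]$ the function $y-\beta$ strictly decreases as long as $y\leq2\beta$. Therefore the process cannot satisfy
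\begin{equation}\label{catch}
y(t_{j+1})\leq\beta(t_{j+1})\quad\mbox{and}\quad\max_{[t_{j+1},t_j]}y\geq\beta(t_j).
\end{equation}

Property (\ref{catch}) is preserved by uniform limits. By Proposition \ref{comp}, there is $M_j>0$ such that $M_j\int_0^1\Psi_jdt\geq8$ for every process with $x(0)=0$ and $\int_0^1|u|^2dt\leq8$ which satisfies (\ref{catch}). Take a smooth function $\chi:R\rightarrow[0,1]$ equal to one for $y\leq\beta(t_1)$ and to zero for $y\geq\bar y(t_1/2)$. Set
$$
L(x,u)=1+|u|^2+\frac{8}{t_1}\chi(y)+\sum_jM_j\Psi_j(x,u).
$$
The sum is locally finite, because $\Psi_j=0$ for $|u|\leq j$. Hence $L$ is smooth and satisfies (C1) and (C2).

The control equal to $\bar u$ on $[0,t_1/2]$ and to zero afterwards costs at most $1+3+4=8$. Suppose that a bounded control costs less than $9$. Then its trajectory satisfies (\ref{catch}) for no $j$. By (a), $y(t)=O(t^{k+1})$, so $y\leq\beta(t_j)$ on $[0,t_j]$ for large $j$. Descending induction gives the same inequality for $j=1$. The cost is then at least $1+8=9$, a contradiction. $\qed$

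\section{Proof of Theorem \ref{th1}}

Apply Lemma \ref{est} with $t^*=1$. Since $p(1)=0$, we have $H(1)=-\min_uL(1,\hat x(1),u)<0$, and (\ref{Z}) is the required bound. $\qed$

\section{Proof of Theorem \ref{th2}}

Assume (\ref{mono}) and consider an optimal process. The rank of a matrix is lower semicontinuous, so $\im g(t)$ is constant on some interval $[t_*,t^*]$, $t^*>t_*$. On this interval $g^+$ is continuous and $\dot g=gg^+\dot g$. By Lemma \ref{est}, the optimal control is bounded.

In the rest of the section we assume that (\ref{mono}) fails.

\subsection*{Reduction to the plane}

There are $\eta_2\in R^n$ and $s<t$ such that $\zeta_2=g^*\eta_2$ vanishes at $s$ but not at $t$. Let $t_0$ be the last zero of $\zeta_2$ before $t$. We may assume that $t_0=0$. Since $g(0)\neq0$, there is $\eta_1$ such that $\zeta_1=g^*\eta_1$ does not vanish at $0$. The vectors $\eta_1$, $\eta_2$ are linearly independent. Our Lagrangian will depend on $x$ only through $y=\langle\eta_1,x\rangle$ and $z=\langle\eta_2,x\rangle$. So it suffices to consider the system
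$$
\dot y=\langle\zeta_1(t),u\rangle,\qquad\dot z=\langle\zeta_2(t),u\rangle.
$$

We have $\log|\zeta_2(t)|\rightarrow-\infty$ as $t\downarrow0$. Hence $|\dot\zeta_2|/|\zeta_2|$ is not integrable near zero. Take a basis of $R^m$ consisting of unit vectors $e$ with $\langle\zeta_1(0),e\rangle>0$. For one of them, which we now fix, $|\langle\dot\zeta_2,e\rangle|/|\zeta_2|$ is not integrable near zero. After multiplying $\eta_1$ by a positive constant, we can find $T\in]0,1]$ and $N\geq2$ such that
$$
1\leq\langle\zeta_1,e\rangle\leq2,\qquad|\zeta_1|\leq N/2,\qquad\zeta_2\neq0\qquad\mbox{on }]0,T].
$$
Put $\varphi=\langle\zeta_2,e\rangle/\langle\zeta_1,e\rangle$. Then $\dot\varphi=\langle\dot\zeta_2,e\rangle/\langle\zeta_1,e\rangle+O(|\zeta_2|)$, and so
\begin{equation}\label{div}
\int_0^\tau\frac{|\dot\varphi|}{|\zeta_2|}dt=\infty\quad\mbox{for every }\tau\in]0,T].
\end{equation}

\subsection*{Amplification of a delay}

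Fix an integer $j\geq1$ and $\tau\in]0,T/2]$. Put $U=Nj$ and $K={\rm co}(jB_m\cup\{Ue\})$. Let $(\bar y,\bar z)$ be a trajectory on $[0,T]$ with the constant control $Ue$, and let
$$
\Gamma=\{(\bar y(s),\bar z(s)+i)\mid s\in[0,T],\ i\mbox{ an integer}\}.
$$
For $0<h<\tau/2$ this trajectory crosses the strip $\bar y(h)<y<\bar y(\tau)$ during $[h,\tau]$. By a {\em late crossing} we mean a process on an interval $[\tau_0,\tau_1]\subset[2h,T]$ with the following properties:
\begin{enumerate}
\item $y(\tau_0)=\bar y(h)$, $y(\tau_1)=\bar y(\tau)$, and the trajectory lies in the open strip in between;
\item $u\in K$ almost everywhere, and $|u|\leq j$ at almost all times when $(y,z)\notin\Gamma$.
\end{enumerate}

\begin{lemma}\label{lag}
For a late crossing the delay $\Delta=\tau_1-\tau$ is positive, and
\begin{equation}\label{kin}
\int_{\tau_0}^{\tau_1}|u|^2dt\geq U^2(\tau-h)-16U^2\Delta.
\end{equation}
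Moreover, $\Delta/h\rightarrow\infty$ as $h\rightarrow0$, uniformly over all late crossings.
\end{lemma}

{\em Proof}. Write $u=(1-\nu)Ue+\nu v$ with $\nu\in[0,1]$ and $|v|\leq j$, taking $\nu=1$ off $\Gamma$. Note that $|\langle\zeta_1,v\rangle|\leq U/2$. The lag $d=\bar y-y$ therefore satisfies
\begin{equation}\label{d}
\dot d=\nu\left(U\langle\zeta_1,e\rangle-\langle\zeta_1,v\rangle\right)\geq\nu U/2,\qquad d(\tau_0)\geq U(\tau_0-h)\geq h.
\end{equation}
Hence $d$ is positive and nondecreasing. Since $d(\tau_1)=\bar y(\tau_1)-\bar y(\tau)$, we get $\Delta>0$ and $d(\tau_1)\leq2U\Delta$. Next,
$$
|u|^2\geq U^2-2U|u-Ue|\geq U^2-4U^2\nu\geq U^2-8U\dot d.
$$
Integrating, and using the bounds for $d(\tau_0)$ and $d(\tau_1)$, we obtain (\ref{kin}).

Define $s=s(t)<t$ by $\bar y(s)=y(t)$. Then $U(t-s)\leq d\leq2U(t-s)$. If $\nu\leq1/2$, the trajectory is on $\Gamma$ and $\dot y\geq U(1-3\nu/2)\geq U/4$. At almost all such times the velocity is tangent to $\Gamma$, that is, $\dot z=\varphi(s)\dot y$. The vector $\zeta_2(t)-\varphi(t)\zeta_1(t)$ is orthogonal to $e$, and its norm is at most $N|\zeta_2(t)|$. Therefore
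$$
|\varphi(s)-\varphi(t)|\,\dot y=|\dot z-\varphi(t)\dot y|=\nu|\langle\zeta_2(t)-\varphi(t)\zeta_1(t),v\rangle|\leq\nu U|\zeta_2(t)|.
$$
Together with (\ref{d}), this gives, for all values of $\nu$,
\begin{equation}\label{amp}
\dot d\geq\frac{U}{8}\min\left\{2,\frac{|\varphi(t)-\varphi(s)|}{|\zeta_2(t)|}\right\}.
\end{equation}

Let $Q>0$ be arbitrary. By (\ref{div}), there is $\tau'\in]0,\tau[$ such that
$$
\exp\left(\frac{1}{16}\int_{\tau'}^{\tau}\Big(\frac{|\dot\varphi|}{|\zeta_2|}-1\Big)dt\right)\geq Q.
$$
The function $\dot\varphi$ is uniformly continuous, and $|\zeta_2|$ has a positive minimum on $[\tau',\tau]$. Hence there is $d_0>0$, independent of $h$ and of the crossing, such that
$$
(|\dot\varphi(t)|-|\zeta_2(t)|)(t-s)\leq|\varphi(t)-\varphi(s)|\leq|\zeta_2(t)|
$$
whenever $t\in[\tau',\tau]$ and $d(t)\leq d_0$. At almost all such times (\ref{amp}) yields
$$
\dot d\geq\frac{1}{16}\Big(\frac{|\dot\varphi|}{|\zeta_2|}-1\Big)d.
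$$
If $\tau_0<\tau'$, we conclude that $d(\tau_1)\geq d(\tau)\geq\min\{d_0,Qh\}$. If $\tau_0\geq\tau'$, then $d(\tau_1)\geq\tau'-h$ by (\ref{d}). In both cases $2U\Delta\geq d(\tau_1)\geq Qh$ for all small $h$. $\qed$

\subsection*{Value functions}

Let $\chi$ be a smooth nondecreasing function equal to zero for $y\leq0$ and to one for $y\geq1$. We work with Lagrangians
\begin{equation}\label{class}
L=|u|^2-M\chi(y)+\Psi(y,z,u),\qquad M>0.
\end{equation}
Here $\Psi\geq0$ is smooth, convex in $u$, $1$-periodic in $z$, and vanishes if $y\geq0$ or $u=0$. After adding the constant $M+1$, such a Lagrangian satisfies (C1) and (C2). In the half-plane $y\leq0$ we have $L\geq|u|^2$, and staying at rest costs nothing.

For $b\leq0$, let $W(t,b)$ be the least cost of a process on $[t,1]$ starting anywhere on the line $y=b$. We may take the initial value of $z$ in $[0,1]$ and extend the controls by zero to $[0,t]$. Proposition \ref{comp} then shows that the least cost is attained and that $W$ is lower semicontinuous in $(t,b)$.

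\begin{lemma}\label{W}
The function $W$ has the following properties.
\begin{enumerate}
\item Suppose that a process starts at time $t$ with $y\leq b$ and first reaches $y=b$ at time $\tau_1$ (put $\tau_1=1$ if it never does). Then its cost is at least $\int_t^{\tau_1}|u|^2+W(\tau_1,b)$.
\item $W$ is nondecreasing in $t$ and nonincreasing in $b$.
\item $W(t,b)$ is attained by a process staying in $y\geq b$. Hence $W(\cdot,b)$ depends only on the restriction of $L$ to this half-plane.
\item Let $\gamma>0$, $0<h\leq1/4$, and $W(2h,b)>W(h,b)+3\gamma h$. Then there is $\tau\in[h,2h[$ such that $W(\tau,b)\leq W(h,b)+\gamma\tau$ and
$$
W(t,b)\geq W(\tau,b)+\gamma(t-\tau),\qquad t\in[\tau,2\tau].
$$
\end{enumerate}
\end{lemma}

{\em Proof}. The first assertion follows from the definition and from $W(1,b)=0$. The function $W$ is nondecreasing in $t$ because waiting is free. Together with the first assertion, this gives the monotonicity in $b$.

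To prove the third assertion, take a process realizing $W(t,b)$. If it never reaches $y=0$, its cost is nonnegative and we replace it by rest. Otherwise let $\tau''$ be the first time with $y=0$, and let $\tau'$ be the last time in $[t,\tau'']$ with $y=b$. Replace the part before $\tau'$ by rest at the point $(b,z(\tau'))$. After $\tau''$, switch the control off whenever $y$ is below its running maximum. The new $y$ is this running maximum, so the new trajectory stays in $y\geq0$, where $\Psi=0$. Neither change increases the cost.

For the last assertion, let $\tau$ minimize $W(t,b)-\gamma t$ on $[h,4h]$. If $t\in[2h,4h]$, then
$$
W(t,b)-\gamma t\geq W(2h,b)-4\gamma h>W(h,b)-\gamma h.
$$
Hence $\tau<2h$. Both inequalities now follow from the minimality of $\tau$. $\qed$

\subsection*{Construction of the Lagrangian}

Put $U_j=Nj$ and $\gamma_j=17U_j^2$. We construct Lagrangians $L_j$ of the form (\ref{class}), levels $0=b_1>b_2>\ldots$, and times $t_j\in]0,T/2]$. They will satisfy $L_j=|u|^2$ for $y\leq b_j$, and $L_{j+1}=L_j$ for $y\geq b_j$. Denote by $W_j$ the function $W$ of $L_j$, and put $w_j=W_j(t_j,b_j)$. We require that
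\begin{eqnarray}
&& W_j(t,b_j)\geq w_j+\gamma_j(t-t_j),\qquad t\in[t_j,2t_j],\label{I1}\\
&& w_{j+1}\leq w_j+U_j^2t_j+\gamma_{j+1}t_{j+1},\qquad \gamma_{j+1}t_{j+1}\leq t_j/4.\label{I2}
\end{eqnarray}

Let $L_1=|u|^2-M\chi(y)$ and $h=T/4$. Clearly $W_1(2h,0)\geq-M(1-2h)$. The control equal to $2e/h$ on $[h,3h/2]$ and to zero afterwards shows that $W_1(h,0)\leq2/h-M(1-3h/2)$. Fix $M$ so large that $W_1(2h,0)>W_1(h,0)+3\gamma_1h$. The last part of Lemma \ref{W} gives $t_1$ satisfying (\ref{I1}).

Suppose that $L_j$, $b_j$ and $t_j$ are known. Take a process realizing $w_j$ and staying in $y\geq b_j$. Let $(\bar y,\bar z)$ be the trajectory with control $U_je$ which is at the initial point of this process at time $t_j$. Define $K$ and $\Gamma$ as in Lemma \ref{lag}, with $\tau=t_j$. For $h\in]0,t_j/2[$, to be chosen below, put $b_{j+1}=\bar y(h)$ and
$$
\Psi_j=\rho(y)\left(\psi_K(u)+\omega(y,z)\psi_{jB_m}(u)\right),\qquad L_{j+1}=L_j+M_j\Psi_j.
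$$
Here $\rho$ and $\omega$ are smooth and nonnegative, $\rho$ is positive exactly on $]b_{j+1},b_j[$, and $\omega$ is $1$-periodic in $z$ with zero set $\Gamma$. Following first $(\bar y,\bar z)$ and then the chosen process, we see that for every $M_j>0$
\begin{equation}\label{up}
W_{j+1}(h,b_{j+1})\leq\bar w:=w_j+U_j^2(t_j-h).
\end{equation}

Consider a process which starts on the line $y=b_{j+1}$ at time $2h$ and along which $\Psi_j=0$ almost everywhere. Let $J$ be its cost for $L_j$, and let $\tau_1$ be as in Lemma \ref{W} with $b=b_j$. If $\tau_1\geq2t_j$, then Lemma \ref{W} and (\ref{I1}) give
$$
J\geq w_j+\gamma_jt_j\geq\bar w+t_j.
$$
If $\tau_1<2t_j$, let $\tau_0$ be the last time before $\tau_1$ with $y=b_{j+1}$. The restriction of the process to $[\tau_0,\tau_1]$ is a late crossing. By (\ref{kin}) and (\ref{I1}),
$$
J\geq U_j^2(t_j-h)-16U_j^2\Delta+w_j+\gamma_j\Delta\geq\bar w+\Delta.
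$$
By Lemma \ref{lag}, we can therefore fix $h\leq t_j/(8\gamma_{j+1})$ such that $J>\bar w+3\gamma_{j+1}h$ for all these processes.

It follows that $W_{j+1}(2h,b_{j+1})>\bar w+3\gamma_{j+1}h$ for some $M_j$. Otherwise, letting $M_j\rightarrow\infty$ and using Proposition \ref{comp}, we would obtain a process with $\Psi_j=0$ and $J\leq\bar w+3\gamma_{j+1}h$. Fix such an $M_j$. In view of (\ref{up}), the last part of Lemma \ref{W} gives $t_{j+1}\in[h,2h[$ for which (\ref{I2}) holds and (\ref{I1}) holds with $j+1$ in place of $j$. This completes the induction.

\subsection*{End of the proof}

Put $L=L_1+\sum_jM_j\Psi_j$. Since $\Psi_j=0$ for $|u|\leq j$, the sum is locally finite and $L$ has the form (\ref{class}). Its function $W$ satisfies $W(\cdot,b_j)=W_j(\cdot,b_j)$ by Lemma \ref{W}. From (\ref{I2}) we get $\sum_{i>j}\gamma_it_i\leq t_j/3$. As $b_j-b_{j+1}\leq2U_jt_j\leq\gamma_jt_j$, the levels $b_j$ converge to a finite limit $b$. Lower semicontinuity and (\ref{I2}) give
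$$
W(0,b)\leq\liminf_{i\rightarrow\infty}w_i\leq w_j+U_j^2t_j+2\sum_{i>j}\gamma_it_i\leq w_j+2U_j^2t_j.
$$
On the other hand, $W(2t_j,b)\geq W(2t_j,b_j)\geq w_j+17U_j^2t_j$. Thus
\begin{equation}\label{slope}
\frac{W(2t_j,b)-W(0,b)}{t_j}\geq15U_j^2\rightarrow\infty.
\end{equation}

As the initial point take a point of the line $y=b$ at which $W(0,b)$ is attained. Suppose that the corresponding problem has a bounded optimal control $\hat u$. Start from the same point at time $\varepsilon$, with the control $\hat u(\cdot-\varepsilon)$. Since $\zeta_1$ and $\zeta_2$ are Lipschitzian, the new state at time $t+\varepsilon$ differs from the old state at time $t$ by $O(\varepsilon)$. Since $L$ is smooth and $\hat u$ is bounded, we get $W(\varepsilon,b)\leq W(0,b)+O(\varepsilon)$. This contradicts (\ref{slope}). Hence all optimal controls are unbounded, and $g$ is singular. $\qed$

\section{Proofs of Theorems \ref{th3}, \ref{th4} and \ref{th5}}

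{\em Proof of Theorem \ref{th3}}. Let $\im G$ be constant on $[0,1[$. Given an optimal process, on a short interval $]t_*,t^*]$ we have
$$
\dot g=g\left((\dot\lambda/\lambda)I+G^+\dot G\right).
$$
The matrix $G^+\dot G$ is bounded there. The quotient $\dot\lambda/\lambda$ is bounded if $\lambda(t_*)\neq0$ and positive if $\lambda(t_*)=0$. By Lemma \ref{est}, $g$ is regular.

Otherwise there are $t_0<1$ and $\eta_2$ such that $G^*\eta_2$ vanishes at $t_0$ but not identically. Assume that $t_0=0$, and take $\eta$ with $G^*(0)\eta\neq0$. Then
$$
g^*(t)\eta=t^k\zeta_1(t),\qquad g^*(t)\eta_2=t^{k+l}\zeta_2(t),
$$
where $k\geq0$, $l\geq1$, and the analytic functions $\zeta_1$, $\zeta_2$ do not vanish at zero. Choose a unit vector $e$ with $\langle\zeta_1(0),e\rangle>0$ and $\langle\zeta_2(0),e\rangle\neq0$. Conditions (a) and (b) of Lemma \ref{gap} hold for small $\varepsilon$. If $s$, $t$, $u$ are as in (c), then
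$$
\langle\zeta_2(t),u\rangle=\Big(\frac{s}{t}\Big)^l\frac{\langle\zeta_2(s),e\rangle}{\langle\zeta_1(s),e\rangle}\langle\zeta_1(t),u\rangle=O(\varepsilon|u|).
$$
Since $\langle\zeta_2(t),e\rangle$ stays away from zero, we get $|\langle u,e\rangle|=O(|u^\perp|+\varepsilon|u|)$. For small $\varepsilon$ this gives $|u|=O(|u^\perp|)$, and (c) follows from (a). Lemma \ref{gap} completes the proof. $\qed$

\vspace{3mm}

{\em Proof of Theorem \ref{th4}}. Since the rank is constant, the matrix $g^+$ and the projection $\Pi=I-gg^+$ onto $(\im g)^\perp$ are continuous. If the range does not depend on $t$, then $g_t=gg^+g_t$ and Theorem \ref{th1} applies.

Conversely, if $\Pi g_t\equiv0$, then $g(\cdot,x)$ solves the linear equation $g_t=gA$ with the continuous matrix $A=g^+g_t$, and its range is constant. So, if the range depends on $t$, there is a point $(t_0,x_0)$ with $t_0<1$ and $\Pi g_t\neq0$. We may assume that it is $(0,0)$. The rank is positive, so there is a unit vector $e$ with $ge\neq0$ and $\Pi g_te\neq0$ at this point. For small $s<t$ and small $|x|$ we have
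$$
\Pi(t,x)g(s,x)e=-\int_s^t\Pi(t,x)g_t(\sigma,x)e\,d\sigma\neq0.
$$
Hence $g(t,x)u$ can be a multiple of $g(s,x)e$ only if $g(t,x)u=0$. Lemma \ref{gap} applies with $k=0$ and $\eta=g(0,0)e$. $\qed$

\vspace{3mm}

{\em Proof of Theorem \ref{th5}}. If $g$ and $g_t$ are linearly independent somewhere, they are so at a point with $t_0<1$. Near this point the rank of $g$ equals one and $\Pi g_t\neq0$. The previous argument uses constancy of the rank only near the point, so it applies.

Now let $g$ and $g_t$ be dependent everywhere. Consider an optimal process, and put $x_*=\hat x(t_*)$ and $s=t-t_*$. If $g(\cdot,x_*)\equiv0$, then $\hat x\equiv x_*$ on $[t_*,1]$, and $g_t=0$ along the trajectory. Otherwise $g(t,x_*)=s^k(v+O(s))$ for some $k\geq0$ and $v\neq0$. Then $|\dot{\hat x}|\leq(Cs^k+c_{\nabla g}|\hat x-x_*|)|\hat u|$ for some $C$, and the Gronwall inequality gives $|\hat x(t)-x_*|=o(s^k)$ as $s\downarrow0$. Hence $g(t,\hat x(t))=s^k(v+o(1))$. This vector is nonzero for small $s>0$, so $g_t=\kappa g$ along the trajectory, with a scalar $\kappa=\kappa(t)$. If $k=0$, then $\kappa$ is bounded. If $k\geq1$, then $g_t(t,\hat x(t))=s^{k-1}(kv+o(1))$, so $\kappa>0$. In all cases Lemma \ref{est} shows that $\hat u$ is bounded. $\qed$

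\vspace{3mm}

It remains to verify that matrix (\ref{ex}) is singular. In Lemma \ref{gap} take $k=0$, $\eta=(1,0)$ and $e=(1,1)/\sqrt2$. Conditions (a) and (b) are clear. For small $s>0$ the number $\sigma=\sin\bar x_1(s)$ is positive, and $\sigma^4=O(s^{8/3})$ is less than $s^2$. The hypothesis of (c) reads
$$
(t^2+\sigma^4)u_2=(s^2+\sigma^4)u_1.
$$
For small $\varepsilon$ it implies $|u_2|\leq2\varepsilon^2|u_1|\leq|u_1|/2$. Hence $|u_1|\leq2|u_1-u_2|=2\sqrt2\,|u^\perp|$, which is (c).

\end{document}
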